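# Benign Overfitting of $L_1$-Constrained Neural Networks for Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for two-layer neural networks with an $L_1$ constraint on the output layer become vacuous once the constraint is loose enough to fit the noise. We prove that generalization persists in this regime when the output weight is spread over the neurons with maximal entropy. The input distribution, the width and the family of bounded neurons are arbitrary. Among the roughly $\log M$ octaves of sample sizes below $M$, fitting the noise can be harmful on at most $O((\log\log M)^4)$, with a constant that depends on none of these. The conclusion extends to exact interpolation whenever the network can memorize at the optimal entropy cost, and we verify this for all nearly orthogonal inputs. Consequently, for every sub-Gaussian input law with nondegenerate norm, a network that interpolates noisy labels learns every teacher network of bounded norm at almost all polynomial sample sizes above the input dimension.

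**Index Terms.** Benign overfitting; Interpolation; Maximum entropy; Neural network; Regularization; Statistical risk.

## I. Introduction

The statistical theory of two-layer networks controls the risk through the $L_1$ norm $V$ of the output layer. Building on Barron [2], [3], Li, Gu and Ding [1] showed that empirical risk minimization under this constraint has estimation error of order $V\sqrt{(d\log n)/n}$, where $d$ is the input dimension and $n$ the sample size. The number of neurons does not appear, so it need not be selected. The radius $V$ still must be. The bound says nothing at $V\approx\sqrt{n/d}$, where the network becomes able to fit noisy labels exactly, and [1] regards overfitting as unavoidable for networks that do so.

In practice such networks often predict well [4], a phenomenon called benign overfitting. Existing proofs of it for networks that learn their features rely on special data models. It has been unclear whether the phenomenon belongs to those models or holds in general.

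We show that it holds in general for a natural estimator. When $V$ is large, the empirical risk minimizer of [1] is far from unique, and we select the one of maximal entropy. Our contributions are as follows.

1. With any fixed amount of entropic regularization, fitting the noise is harmless at all sample sizes outside a sparse exceptional set (Theorem III.1). No assumption is made on the inputs.
2. The same holds for exact interpolation if the network can memorize at the optimal entropy cost (Theorem III.2).
3. Every nonconstant bounded Lipschitz activation memorizes nearly orthogonal inputs at that cost (Proposition III.3). This gives benign interpolation for sub-Gaussian inputs without independence or symmetry, under essentially the sample size condition that [1] needs for a tuned radius (Corollary III.4).

**Related work on benign overfitting.** The phenomenon is well understood for least squares [5]. It is also understood for kernel methods under product, spherical or hypercontractive models [6]–[8], where the risk peaks at certain sample sizes. Rotation-invariant kernels, however, cannot learn even one neuron from polynomially many spherical samples [7]. Non-Euclidean norms in linear models were treated under Gaussian design in [9], [10], and beyond Gaussian design in [11]–[13]. For trained networks, benign overfitting is known in classification models whose dimension exceeds the sample size [14], [15], and for activations with built-in spikes [18]. In other settings overfitting is tempered or catastrophic [16], [17]. We know of no earlier result that combines feature learning with an arbitrary input distribution. We follow the outline of [9], which pairs an upper bound on the cost of interpolation with a uniform bound over cheap interpolants. The Gaussian comparison theorem used there is unavailable here, and so is the asymptotic normality assumed in universality results such as [26].

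**Related work on $L_1$ and entropy regularization.** The maximum entropy point of the $L_1$ ball is the interpolant selected by exponentiated gradient descent [19], [20]. Its regularized version, with a Gaussian reference law, is the stationary state of noisy gradient descent with weight decay in the mean-field limit [21], [22]. The standard guarantees for these estimators rest on Rademacher complexity [23], and they are vacuous in the regime studied here.

## II. Problem Formulation

### A. Model assumption and evaluation

We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\le n$. The $x_i$ are independent draws from an arbitrary law $P$ on $\mathbb R^d$. The $\varepsilon_i$ are standard Gaussian, independent of each other and of the inputs. Other noise levels follow by rescaling.

The neurons are any jointly measurable family $\phi_\theta:\mathbb R^d\to[-1,1]$, $\theta\in\Theta$. The main example is $\phi_{(w,b)}(x)=\sigma(w^\top x+b)$, but a neuron may also be a tree or a deep subnetwork. Put $\Omega=\{\pm1\}\times\Theta$ and $\phi_{(\pm1,\theta)}=\pm\phi_\theta$. Fix a reference law $\pi$ on $\Omega$ under which the sign is uniform and independent of $\theta$. For a probability measure $\mu$ on $\Omega$, write
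$$f_\mu=\int\phi_\omega\,d\mu(\omega),\qquad \mathrm{KL}(\mu)=\int\log\frac{d\mu}{d\pi}\,d\mu,\qquad \mathcal F_V=\{Vf_\mu\}.$$
For finite $\Theta$, the class $\mathcal F_V$ consists exactly of the networks $\sum_j a_j\phi_j$ with $\sum_j|a_j|\le V$. In the main example it is the class of [1] with unlimited width.

For $\nu\in(0,1]$ define
$$J_y(\mu)=\mathrm{KL}(\mu)+\frac1{2\nu}\sum_{i=1}^n\bigl(y_i/V-f_\mu(x_i)\bigr)^2. \tag{1}$$
Let $\hat\mu_\nu$ minimize $J_y$. Let $\hat\mu_0$ minimize $\mathrm{KL}(\mu)$ subject to $Vf_\mu(x_i)=y_i$ for all $i$, whenever this minimum is finite. The estimators are $\hat f_\nu=Vf_{\hat\mu_\nu}$. In particular, $\hat f_0$ is an empirical risk minimizer over $\mathcal F_V$ under both the $L_1$ and the $L_2$ loss.

We measure the error by $\|f-f_*\|_1$. This dominates the risk $\mathbb E|y-f(x)|-\mathbb E|\varepsilon|$ used in [1].

### B. Notation

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L_1(P)$ and $L_2(P)$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. We write $f(X)=(f(x_i))_{i\le n}$.

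We fix $D\ge1$ and let the radius grow with the sample size:
$$V=\sqrt{n/D},\qquad \lambda=1/V.$$
For two-layer networks one should think of $D\approx d$. We consider sample sizes $D\le n\le M$, where $M\ge16$. A set $\mathcal B$ of such integers is called *$K$-exceptional* if
$$\sum_{n\in\mathcal B}\frac1n\le K(\log\log M)^4.$$
The same sum over the whole range is about $\log(M/D)$.

### C. Assumptions and classical results

The target enters through an index of resolvability in the spirit of [3]:
$$\mathcal E_n(f_*)=\inf_{\mu,\ V_*\ge\sup|f_*|}\Bigl\{\|f_*-V_*f_\mu\|_2+V_*\frac{D+\mathrm{KL}(\mu)}{\sqrt{nD}}\Bigr\}.$$
When $\mathrm{KL}(\mu)$ and $D$ are of order $d$, this is an approximation error plus $V_*\sqrt{d/n}$. Up to a logarithm, that is the bound of [1] for a tuned radius $V_*$.

The next condition is needed only for exact interpolation.

**Assumption 1 (Memorization with constant $A$).** Every $z\in\mathbb R^n$ with $|z|\le3\sqrt D$ and $|z|_\infty\le1/A$ equals $f_\mu(X)$ for some $\mu$ with $\mathrm{KL}(\mu)\le AD$.

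On every sample, the class $\{f_\mu:\mathrm{KL}(\mu)\le B\}$ has Rademacher complexity $O(\sqrt{B/n})$ [23]. So fitting the noise costs entropy at least of order $D$, and Assumption 1 says that this order suffices. At this cost the Rademacher bound on the risk is of order $V\sqrt{D/n}=1$.

We use one classical inequality. For a class of $[-1,1]$-valued functions with worst-case Rademacher complexity $R_n$, Theorem 1 of [24] gives, with probability at least $1-p$ and uniformly over the class,
$$\|f\|_2^2\le C\bigl(|f(X)|^2/n+R_n^2\log^3n+\log(1/p)/n\bigr).$$
A union bound over dyadic values of $B$ up to $n$ yields the following.

**Lemma II.1.** For $n\ge3$, with probability at least $1-1/n$, every $\mu$ satisfies
$$n\|f_\mu\|_2^2\le C\bigl(|f_\mu(X)|^2+(1+\mathrm{KL}(\mu))\log^3n\bigr),$$
where $C$ is absolute.

### D. Model complexity and generalization error

The core of the paper concerns labels that are pure noise. Write $J_\varepsilon$ and $J_{2\varepsilon}$ for (1) with $y=\varepsilon$ and $y=2\varepsilon$.

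**Lemma II.2 (Fitting pure noise).** Let $\delta\in(0,1/2]$ and $\nu\in(0,1]$. There is $K=K(\delta,\nu)$ such that, for all $P,\phi,\pi,D,M$, the following holds for every $n\in[D,M]$ outside a $K$-exceptional set. If a data-dependent $\hat\mu$ satisfies
$$\mathbb EJ_\varepsilon(\hat\mu)\le\mathbb E\min J_\varepsilon+\delta^3D, \tag{2}$$
then, with an absolute constant $C_0$,
$$\mathbb E\|Vf_{\hat\mu}\|_1\le C_0\,\delta\,\bigl(1+D^{-1}\mathbb E\min J_{2\varepsilon}\bigr).$$

The proof is in Appendix A and has three parts.

First, replace the sample by a Gaussian process with the same covariance, and penalize $\|f_\mu\|_2^2$ with weight $N$. The optimal value is monotone and bounded in $N$, and it does not depend on $n$. It is therefore almost constant around $N=n$ for most $n$. For those $n$, a small population norm costs nothing in the Gaussian model.

Second, we transfer this fact to the actual sample. This is the main difficulty, because the network outputs need not be close to Gaussian. We alternate Gaussian smoothing with Moreau envelopes until the response to a single observation is nearly quadratic, whatever $P$ is.

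Third, the observations whose noise happens to be tiny serve as a validation sample for all near-minimizers at once.

## III. Main Results

### A. Statistical risk for arbitrary input distributions

**Theorem III.1 (Regularized fit).** Let $\delta,\nu\in(0,1]$. There are $K,\kappa>0$, depending only on $\delta$ and $\nu$, with the following property. For all $P,\phi,\pi,D,M$ there is a $K$-exceptional set such that, for every other $n\in[D,M]$ and every $f_*$ with $\mathcal E_n(f_*)\le\kappa$,
$$\mathbb E\|\hat f_\nu-f_*\|_1\le\delta.$$

**Theorem III.2 (Exact interpolation).** Let $\delta\in(0,1]$ and $A\ge1$. There are $K,\kappa>0$, depending only on $\delta$ and $A$, with the following property. For all $P,\phi,\pi,D,M$ there is a $K$-exceptional set such that the following holds for every other $n\in[D,M]$. Suppose that Assumption 1 holds with probability at least $1-\kappa$ and that $\mathcal E_n(f_*)\le\kappa$. Then, with probability at least $1-\delta$, the interpolant $\hat f_0$ exists and
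$$\|\hat f_0-f_*\|_1\le\delta.$$

The proofs are in Appendices B and C. The exceptional sets do not depend on the target.

A statement as general as Theorem III.1 must have exceptions. Let $P$ be uniform on $m$ points, let $\pi$ be uniform on all sign patterns, and take $D=1$ and $f_*=0$. The problem then separates over the points. For $n=m$ large, a fraction close to $1/e$ of the points is sampled exactly once, and at these points $\hat f_\nu$ is close to $\varepsilon_i/(1+\nu)$. The risk at this sample size does not vanish.

### B. Application to two-layer networks

Now let $\phi_{(w,b)}(x)=\sigma(w^\top x+b)$, where $\sigma:\mathbb R\to[-1,1]$ is Lipschitz and not constant. Let $(w,b)$ be standard Gaussian under $\pi$.

**Proposition III.3 (Memorization).** For every integer $k\ge1$ there are $c,A>0$, depending only on $k$ and $\sigma$, such that Assumption 1 holds whenever, for some $\gamma>0$,
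$$k^{-1}\le|x_i|\le k,\qquad |x_i^\top x_j|\le\gamma\ \ (i\ne j),\qquad n\le\gamma^{-k},\qquad D\le c/\gamma^2.$$

**Corollary III.4.** Fix an integer $k\ge2$. There is $c=c(k,\sigma)>0$ such that for every $\delta\in(0,1]$ there are $K,\kappa,d_0>0$, depending only on $k,\sigma,\delta$, with the following property. Let $d\ge d_0$ and $D=cd/\log d$. Let $P$ be any law satisfying
$$\sup_{|v|=1}\mathbb E\,e^{d(v^\top x)^2/k^2}\le2,\qquad P\bigl(|x|\notin[k^{-1},k]\bigr)\le d^{-k-1}.$$
Then there is a set $\mathcal B$ with $\sum_{n\in\mathcal B}1/n\le K(\log\log d)^4$ such that the following holds for every $n\in[d,d^k]\setminus\mathcal B$. Let $f_*=\sum_ja_j\sigma(w_j^\top x+b_j)$ be a network of any width with
$$|w_j|\le k\sqrt d,\qquad |b_j|\le k,\qquad \Bigl(\sum_j|a_j|\Bigr)\sqrt{\frac{d\log^3d}{n}}\le\kappa.$$
With probability at least $1-\delta$, the estimator $\hat f_0$ fits all $n$ noisy labels exactly and $\|\hat f_0-f_*\|_1\le\delta$.

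The proofs are in Appendices D and E. The inputs are scaled to have norm of order one, so $|w_j|\asymp\sqrt d$ gives preactivations of order one. The excluded exponents $\log n/\log d$ have measure $O((\log\log d)^4/\log d)$, which tends to zero. The radius $V\asymp\sqrt{(n\log d)/d}$ requires no knowledge of $f_*$. Functions that such networks approximate, as in Barron's theorem [2], are covered through $\mathcal E_n$.

## IV. Conclusion and Further Remarks

An $L_1$-constrained network can fit all of the noise and still learn the signal. At most sample sizes this needs no structure in the inputs beyond the ability to memorize them.

Three questions remain open. Our proof uses Gaussian noise, and it would be useful to allow other laws, including label flips. We prove consistency but not an optimal rate. Finally, we do not treat the smallest radius at which interpolation is possible, where the entropy no longer acts as a regularizer.

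## Appendix

### A. Proof of Lemma II.2

In this proof, constants depend only on $\delta$ and $\nu$ unless called absolute. The symbol $o(1)$ denotes a quantity tending to zero as $M\to\infty$, uniformly in everything else. Enlarging $K$, we may assume that $M$ is large. Set
$$L=\log M,\qquad u=\delta^3,\qquad N_0=\frac n{L^{12}},\qquad N_1=\frac{c_1n}{\log L},\qquad\eta=9L^{-5},$$
where $c_1>0$ is a small constant chosen in Step 2. We put the integers $n<L^{12}D$ in the exceptional set, at a cost of $O(\log L)$. Thus $\lambda\le L^{-6}$.

**Reduction to finitely many neurons.** It suffices to treat finite $\Theta$, with $2\delta^3$ in place of $\delta^3$ in (2). To see this, take finite partitions of $\Theta$ whose cell averages converge to $\phi$ in $L_2(\pi\otimes P)$. Along a subsequence the exceptional sets of these finite families coincide, since they are subsets of $\{1,\dots,M\}$.

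A law on cells lifts to a law on $\Omega$ with the same $\mathrm{KL}$ and the same function. So discretization does not decrease $\min J_\varepsilon$. Conversely, replace a data-dependent $\hat\mu\ll\pi$ by its cell masses. This does not increase $\mathrm{KL}$. By dominated convergence, the change in $f_{\hat\mu}$ tends to zero in mean square, both at the sample points and at an independent point. Applying this to $\hat\mu$ and to the minimizer of $J_{2\varepsilon}$ gives the general case.

**Step 1: Two smoothing operations.** A *field* is a vector in $\mathbb R^\Omega$. Let $Z$ be an isonormal Gaussian process on $L_2(P)$, independent of the data. For $g\in L_2(P)$ and a bounded function $v\ge0$, define the fields
$$a_x=(\phi_\omega(x))_\omega,\qquad \Phi g=(\langle g,\phi_\omega\rangle)_\omega,\qquad Z_v=(Z(\sqrt v\,\phi_\omega))_\omega.$$
We have $|a_x|_\infty\le1$ and $|\Phi g|_\infty\le\|g\|_2$. The covariance of $Z_v$ is $\mathbb E[v(x)a_xa_x^\top]$. All these fields are *odd*, meaning that they change sign with the sign coordinate of $\omega$.

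Call a convex $C^3$ function $B$ on $\mathbb R^\Omega$ *regular* if:

- its first three derivatives are bounded;
- its gradient is a probability vector;
- $B''[h]:=B''[h,h]\le|h|_\infty^2$;
- it is even and nonnegative on odd fields.

The function
$$F(H)=\log\int e^H d\pi=\max_\mu\{\langle\mu,H\rangle-\mathrm{KL}(\mu)\}$$
is regular. Its derivatives are cumulants, so
$$|F'''[a,h,k]|\le2|a|_\infty\sqrt{F''[h]F''[k]}. \tag{3}$$

Define
$$\mathsf S_sB(H)=\mathbb EB(H+\sqrt sZ_1),\qquad \mathsf M_NB(H)=\min_g\Bigl\{B(H-\Phi g)+\frac{\|g\|_2^2}{2N}\Bigr\}.$$
Both operations preserve regularity, and
$$B\le\mathsf S_sB\le B+\tfrac s2,\quad \mathsf M_NB\le B,\quad \mathsf M_N\mathsf S_sB\ge\mathsf S_s\mathsf M_NB,\quad\mathsf M_N\mathsf M_{N'}=\mathsf M_{N+N'}. \tag{4}$$

Let $\hat H=H-\Phi g$ at the minimizer. By the implicit function theorem, when $H$ moves with velocity $h$, the field $\hat H$ moves with velocity $\hat h=h-\Phi g_h$. Here $g_h$ minimizes $B''[h-\Phi g]+\|g\|_2^2/N$, and derivatives of $B$ are taken at $\hat H$. The envelope theorem and the Pythagorean identity for this quadratic problem give
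$$\begin{aligned}
(\mathsf M_NB)''[h]&=B''[\hat h]+\|g_h\|_2^2/N\\&=B''[h]-B''[\Phi g_h]-\|g_h\|_2^2/N,\\
(\mathsf M_NB)'''[h,k,l]&=B'''[\hat h,\hat k,\hat l].
\end{aligned}\tag{5}$$
In particular, $(\mathsf M_NB)''[\Phi g]\le\|g\|_2^2/N$.

Gaussian integration by parts gives $(\mathsf S_sB)'''[\Phi g,h,k]=s^{-1/2}\mathbb E\{Z(g)B''[h,k]\}$. Split the expectation according to whether $|Z(g)|\le R\|g\|_2$. For any $R>0$ we obtain
$$|(\mathsf S_sB)'''[\Phi g,h,k]|\le\frac{\|g\|_2}{\sqrt s}\Bigl(R\sqrt{(\mathsf S_sB)''[h]\,(\mathsf S_sB)''[k]}+e^{-R^2/2}\sup|B''[h,k]|\Bigr). \tag{6}$$
This is a form of Hamilton's gradient estimate [27].

Now set
$$F_1=\mathsf M_{N_0}\mathsf S_{D/L}F,\qquad F_2=\mathsf S_{2uD}F_1.$$
We claim that $B=F_1$, and hence every $B=\mathsf S_sF_1$, satisfies
$$|B'''[a_x,h,k]|\le\frac\eta\lambda\sqrt{B''[h]B''[k]}+M^{-15}|h|_\infty|k|_\infty. \tag{7}$$
Indeed, (5) gives $\hat a_x=a_x-\Phi g$ with $\|g\|_2^2\le N_0$, and also $|\hat h|_\infty\le(1+\sqrt{N_0})|h|_\infty$. Bound the contribution of $a_x$ by (3), and that of $\Phi g$ by (6) with $R^2=40L$. The leading coefficient is $2+\sqrt{40L^2N_0/D}\le\eta/\lambda$, which proves (7) for $F_1$. The Cauchy–Schwarz inequality extends it to $\mathsf S_sF_1$.

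**Step 2: Comparison with a Gaussian model.** Define
$$W_N(v)=\mathbb E\,\mathsf M_NF(\sqrt DZ_v).$$
This does not depend on $n$, and it is nonincreasing in $N$. By regularity, $W_N(0)=0$ and
$$0\le W_N(v')-W_N(v)\le\tfrac D2\,\mathbb E(v'-v)\qquad\text{for }v'\ge v. \tag{8}$$
Let $\mathcal W$ be the set of measurable functions $\rho:\mathbb R^d\to[1/2,1/\nu]$. We prove two inequalities by a Lindeberg-type interpolation, in the spirit of [25].

(a) Let $(x_i,t_i)$ be i.i.d. with $x_i\sim P$, $\mathbb E[t\mid x]=0$, $\mathbb E[t^2\mid x]=v(x)$ bounded, and $\mathbb E|t|^3=O(1)$. For every bounded $v'\ge0$,
$$\mathbb EF_1\Bigl(\lambda\sum_it_ia_{x_i}+\sqrt DZ_{v'}\Bigr)\le W_{N_0}(v+v')+O(D/L). \tag{9}$$

(b) For every $\rho\in\mathcal W$,
$$\mathbb E\,\mathsf M_{N_1}F_2\Bigl(\lambda\sum_i\rho(x_i)\varepsilon_ia_{x_i}\Bigr)\ge W_n(\rho^2+2u)-O(D/L). \tag{10}$$

One additional summand changes either expectation by $O(\lambda^2)$. So we may replace $n$ by a Poisson number of summands, at a cost of $O(D/\sqrt n)$. Let $Y_s$, for $s\in[0,1]$, be the sum of the terms $\lambda t_ia_{x_i}$ that have arrived by time $s$ in a Poisson process of rate $n$.

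For (a), put $H_s=Y_s+\sqrt DZ_{(1-s)v+v'}$. With an independent pair $(x,t)$,
$$\frac d{ds}\mathbb EF_1(H_s)=n\,\mathbb E\Bigl\{F_1(H_s+\lambda ta_x)-F_1(H_s)-\tfrac12\lambda^2t^2F_1''(H_s)[a_x]\Bigr\}.$$
By Taylor's theorem and (7), this is $O(\eta D)$. Since $F_1\le\mathsf M_{N_0}F+D/(2L)$, inequality (9) follows.

For (b), take $t=\rho(x)\varepsilon$ and $v=\rho^2$. Put
$$B_s=\mathsf S_{(1+s)uD}F_1,\qquad H_s=Y_s+\sqrt DZ_{(1-s)(v+u)},\qquad\Gamma(s)=\mathbb E\,\mathsf M_{N_1}B_s(H_s).$$
As observations arrive, some Gaussian noise moves from outside the envelope to inside it. The gain from this move will pay for the non-quadratic part of their effect.

Fix $s$, $H_s$ and $x$. Consider (5) for $\mathsf M_{N_1}B_s$ at the field $H_s+\lambda za_x$, in the direction $a=a_x$. Write $b=\Phi g_a$ and
$$Q(z)=B_s''[a],\qquad\Lambda(z)=B_s''[b]+\|g_a\|_2^2/N_1.$$
Then $(\mathsf M_{N_1}B_s)''[a]=Q-\Lambda$ and $0\le\Lambda\le Q\le1$. Each of $a,b,\hat a$ has $B_s''$-value at most $1$ and maximum norm at most $M$. Hence (7) gives $|Q'|=\lambda|B_s'''[a,a,\hat a]|\le2\eta$. Also,
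$$\lambda^{-1}(Q-\Lambda)'=B_s'''[\hat a,\hat a,\hat a]=B_s'''[a,\hat a,\hat a]-B_s'''[a,b,\hat a]+B_s'''[a,b,b]-B_s'''[b,b,b].$$
By (7), each of the first three terms is at most $2\eta/\lambda$ in absolute value.

For the last term, use (6) with $R^2=24\log L$, together with $F_1''[b]\le\|g_a\|_2^2/N_0$. Since $e^{-R^2/2}/N_0\le1/N_1$ and $\|g_a\|_2^2\le N_1$,
$$\lambda|B_s'''[b,b,b]|\le\lambda\sqrt{\frac{N_1}{uD}}\,R\,\Lambda=c_2\Lambda,\qquad c_2=\sqrt{24c_1/u}.$$
Thus $|\Lambda'|\le8\eta+c_2\Lambda$. Gronwall's inequality gives
$$Q(z)-\Lambda(z)\ge Q(0)-\Lambda(0)e^{c_2|z|}-10\eta|z|e^{c_2|z|}.$$
Choose $c_1$ so small that $\nu^{-2}\mathbb E\,\varepsilon^2(e^{c_2|\varepsilon|/\nu}-1)\le u$. Then $\mathbb E[t^2e^{c_2|t|}\mid x]\le v(x)+u$.

The derivative of $\Gamma$ has three contributions, from the arrivals, the outer noise and the inner noise. In this order, with $Q$ and $\Lambda$ evaluated at $z=0$,
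$$\Gamma'(s)\ge\frac D2\,\mathbb E\bigl\{[vQ-(v+u)\Lambda]-(v+u)(Q-\Lambda)+uQ\bigr\}-O(\eta D)=-O(\eta D).$$
By (4) and $N_0+N_1\le n$, we have $\Gamma(0)\ge W_n(v+2u)$. This proves (10).

**Step 3: The exceptional set.** Put
$$G(\rho)=D\,\mathbb E\bigl(\rho-\tfrac\nu2\rho^2\bigr),\qquad\Psi(N)=\max_{\rho\in\mathcal W}\{G(\rho)-W_N(\rho^2+2u)\}.$$
The maximum is attained, because the objective is concave and continuous on a closed bounded convex subset of $L_2(P)$. For the concavity, note that $Z_{\rho^2+2u}$ has the law of $Z_{\rho^2}$, which is linear in $\rho$, plus an independent copy of $Z_{2u}$.

The function $\Psi$ is nondecreasing and does not depend on $n$. It satisfies $0\le\Psi\le D/(2\nu)$, where the lower bound comes from $\rho=1/2$ and (8). Each $N$ lies in $[n/L^{12},n]$ only for $n\in[N,L^{12}N]$. Therefore
$$\sum_n\frac1n\bigl\{\Psi(n)-\Psi(n/L^{12})\bigr\}\le\frac D{2\nu}(1+12\log L).$$
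Let $\Delta=(\log L)^{-3}$. Outside a $K$-exceptional set,
$$\Psi(n)-\Psi(N_0)\le\Delta D. \tag{11}$$
Fix such an $n$, and let $\rho_0$ attain $\Psi(N_0)$. Steps 4 to 6 prove that
$$\mathbb E\min J_\varepsilon\le\Psi(N_0)+uD+o(D). \tag{12}$$

**Step 4: An auxiliary network.** Let $\beta=L^{-2}$. For $\ell\in\mathbb R^n$, put $H=\sum_i\ell_ia_{x_i}$ and
$$U(\ell)=\min_{g,\ c\in\mathbb R^n}\Bigl\{F_2\Bigl(H-\Phi g-\sum_ic_ia_{x_i}\Bigr)+\frac{\|g\|_2^2}{2N_1}+\frac{|c|^2}{2\beta}\Bigr\}.$$
Let $\hat H$ be the argument of $F_2$ at the minimizer. Put $\mu=\nabla F_2(\hat H)$ and $f=f_\mu$. The optimality conditions are $g=N_1f$ and $c=\beta f(X)$. They give $\nabla U=f(X)$ and
$$U=F_2(\hat H)+\tfrac12\langle\mu,H-\hat H\rangle,\qquad\langle\mu,H-\hat H\rangle=N_1\|f\|_2^2+\beta|f(X)|^2. \tag{13}$$
Define
$$Q(x)=F_2''(\hat H)[a_x],\qquad q=\partial_1^2U=\partial f(x_1)/\partial\ell_1.$$

Let $\ell$ move with velocity $e$, and let $\hat e,\dot g,\dot c$ be the velocities of $\hat H,g,c$. As in (5),
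$$F_2''[\hat e]+\frac{\|\dot g\|_2^2}{N_1}+\frac{|\dot c|^2}\beta=U''[e]\le\min\Bigl\{\frac{|e|^2}\beta,\ F_2''\Bigl[\sum_ie_ia_{x_i}\Bigr]\Bigr\}.$$
In particular $|\hat e|_\infty\le M|e|$. The velocities of $Q(x)$ and $f(x)$ are $F_2'''[a_x,a_x,\hat e]$ and $F_2''[a_x,\hat e]$. With (7), we obtain for all $x$
$$\begin{gathered}
|\nabla_\ell Q(x)|\le2\eta L/\lambda,\qquad|\partial_iQ(x)|\le2\eta/\lambda,\\
|\nabla_\ell f(x)|\le L,\qquad\|\partial_if\|_2\le N_1^{-1/2},\qquad0\le q\le Q(x_1)\le1.
\end{gathered}\tag{14}$$

For $\rho\in\mathcal W$, take $\ell_i=\lambda\rho(x_i)\varepsilon_i$ and set $\mathcal U(\rho)=\mathbb EU(\ell)$. We claim that
$$W_n(\rho^2+2u)-O(D/L)\le\mathcal U(\rho)\le W_{N_0}(\rho^2+2u)+O(D/L). \tag{15}$$
The upper bound follows from $U\le F_2(H)$ and (9).

For the lower bound, let $\tilde f$ be the network of the measure $\nabla\mathsf M_{N_1}F_2(H)$. Convexity gives $U\ge\mathsf M_{N_1}F_2(H)-\frac\beta2|\tilde f(X)|^2$. The value $\tilde f(x_i)$ is 1-Lipschitz in $\ell_i$. At $\ell_i=0$, the function $\tilde f$ is independent of $x_i$ and satisfies $\frac{N_1}2\mathbb E\|\tilde f\|_2^2\le\mathbb E\,\mathsf M_{N_1}F_2(H)=O(D)$. Hence $\mathbb E|\tilde f(X)|^2=O(D\log L)$, and (10) gives the lower bound.

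From now on, let $\rho$ maximize the strongly concave functional $G-\mathcal U$ over $\mathcal W$. Put $\bar q(x)=\mathbb E[q\mid x_1=x]$. Gaussian integration by parts gives
$$\mathbb E[\varepsilon_1f(x_1)\mid x_1]=\lambda\rho(x_1)\bar q(x_1).$$
So the gradient of $G-\mathcal U$ is $D(1-\nu\rho-\rho\bar q)$. It is nonnegative where $\rho=1/2$ and nonpositive where $\rho=1/\nu$. Optimality therefore forces
$$\rho\bar q=1-\nu\rho\qquad P\text{-a.e.} \tag{16}$$

By (15) and (11), $\rho_0$ is within $O(\Delta D)$ of maximizing $G-\mathcal U$. Strong concavity gives $\|\rho-\rho_0\|_2=O(\sqrt\Delta)$. By (8), it follows that $G(\rho)-W_{N_0}(\rho^2+2u)\ge\Psi(N_0)-O(\sqrt\Delta D)$. Using (15) and (11) once more,
$$G(\rho)-\mathcal U(\rho)\le\Psi(N_0)+O(\Delta D),\qquad W_{N_0}(\rho^2+2u)-\mathcal U(\rho)\le O(\sqrt\Delta D). \tag{17}$$

**Step 5: The response to one label is nearly deterministic.** Let $f^{(i)}$ and $Q^{(i)}$ be defined with observation $i$ deleted. They coincide with $f$ and $Q$ when $\ell_i$ is replaced by $\ell_i^0=\beta f^{(i)}(x_i)$.

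Given the inputs, $f^{(i)}(x_i)$ is an odd function of $\varepsilon$, and it is $(\lambda L/\nu)$-Lipschitz by (14). Gaussian concentration gives
$$\mathbb P(|\ell_i^0|>\lambda/2)\le2e^{-\nu^2L^2/8}\le M^{-2},\qquad\mathbb E(\ell_i-\ell_i^0)^2=O(\lambda^2). \tag{18}$$

For a standard Gaussian $\zeta$, a $C^1$ function $\psi$ and $|z|\le1$, we have, with $C$ absolute,
$$\mathbb E(\psi(\zeta)-\psi(z))^2\le C\,\mathbb E\psi'(\zeta)^2. \tag{19}$$
For $z=0$, apply the Poincaré inequality to the odd extension of $\psi-\psi(0)$ from each half-line. For other $z$, also use $(\psi(z)-\psi(0))^2\le\int_{-1}^1\psi'^2$.

Fix $x$, and apply (19) in the variable $\varepsilon_i$ with $z=\ell_i^0/(\lambda\rho(x_i))$. By (18) and (14),
$$\sum_i\mathbb E\bigl(Q(x)-Q^{(i)}(x)\bigr)^2\le C\,\mathbb E|\nabla_\varepsilon Q(x)|^2+M^{-1}=O(\eta^2L^2)+M^{-1}=o(1).$$
Let $\bar Q(x)=\mathbb EQ(x)$. By the Efron–Stein inequality, both $Q(x)$ and $Q^{(1)}(x)$ are within $o(1)$ of $\bar Q(x)$ in mean square, uniformly in $x$. Now $Q^{(1)}$ is independent of $x_1$, and $|Q(x_1)-Q^{(1)}(x_1)|\le2\eta|\ell_1-\ell_1^0|/\lambda$. Therefore
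$$\mathbb E|Q(x_1)-\bar Q(x_1)|=o(1). \tag{20}$$

**Step 6: The auxiliary network fits the noise.** For $b\in[0,1]$, consider the fields
$$H'=\sqrt{1-b}\,H+\sqrt DZ_{2u+b\rho^2},\qquad H''=\hat H+\sqrt DZ_{2u}.$$
By (9), $\mathbb EF_1(H')\le W_{N_0}(\rho^2+2u)+O(D/L)$. By convexity,
$$F_1(H')\ge F_1(H'')+\langle\nabla F_1(H''),H'-H''\rangle.$$
Averaged over $Z$, the quantities $F_1(H'')$ and $\nabla F_1(H'')$ become $F_2(\hat H)$ and $\mu$. Integration by parts in $\varepsilon$ gives $\mathbb E\langle\mu,H\rangle=D\,\mathbb E\rho^2\bar q$. Integration by parts in $Z$ gives
$$\sqrt D\,\mathbb E\langle\nabla F_1(H''),Z_{2u+b\rho^2}-Z_{2u}\rangle=D\,\mathbb E\bigl[\sqrt{2u}\bigl(\sqrt{2u+b\rho^2}-\sqrt{2u}\bigr)\bar Q\bigr].$$
Expand the square roots in $b$, and use (13) and (17). This yields
$$\frac{N_1}{2D}\,\mathbb E\|f\|_2^2+\frac b2\,\mathbb E\rho^2(\bar Q-\bar q)\le O(\sqrt\Delta+b^2). \tag{21}$$

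Taking $b=0$ in (21) gives $\mathbb E\|f\|_2^2=o(\lambda^2)$. By (14) and (18), also $\mathbb Ef^{(1)}(x_1)^2=o(\lambda^2)$.

Taking $b=\Delta^{1/4}$ gives $\mathbb E\rho^2(\bar Q-\bar q)\le o(1)$. Since $q\le Q(x_1)$ and $\rho\ge1/2$, this and (20) imply $\mathbb E|q-\bar Q(x_1)|=o(1)$. Hence $\mathbb E(q-\bar q(x_1))^2=o(1)$.

Now view $f(x_1)-\ell_1\bar q(x_1)$ as a function of $\varepsilon_1$. Its derivative is $\lambda\rho(x_1)(q-\bar q(x_1))$. Its value at zero is at most $2|f^{(1)}(x_1)|$ in absolute value. By (19), its mean square is $o(\lambda^2)$. By (16) and exchangeability,
$$\mathbb E|\lambda\varepsilon-\nu\ell-f(X)|^2=o(D). \tag{22}$$

Completing the square gives
$$J_\varepsilon(\mu)=\bigl\{\mathrm{KL}(\mu)-\langle\mu,H\rangle\bigr\}+\Bigl\{\lambda\langle\ell,\varepsilon\rangle-\frac\nu2|\ell|^2\Bigr\}+\frac1{2\nu}|\lambda\varepsilon-\nu\ell-f(X)|^2.$$
The second bracket has mean $G(\rho)$. For the first, note that $F_2\le F+uD+D/(2L)$ by (4). Taking convex conjugates at $\mu=\nabla F_2(\hat H)$ gives
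$$\mathrm{KL}(\mu)\le\langle\mu,\hat H\rangle-F_2(\hat H)+uD+D/(2L).$$
By (13), the first bracket is thus at most $-U+uD+D/(2L)$. Together with (17) and (22), this proves (12).

**Step 7: Small labels act as a validation sample.** Let $k\in\{1,2\}$ and $\alpha\in[0,1/2]$. Put $I=\{i:|\varepsilon_i|\le\alpha\}$, $p=\mathbb P(|\varepsilon_1|\le\alpha)$ and $m=\mathbb E\rho_0\ge1/2$. We claim that, with $C$ absolute,
$$\begin{aligned}\mathbb E\sup_\mu\Bigl\{\lambda\alpha|I|\,\|f_\mu\|_1&-J_{k\varepsilon}(\mu)-\frac{N_0}2\|f_\mu\|_2^2\Bigr\}\\&\le-\Psi(N_0)-(k-1)mD+C\alpha^3mD+o(D).\end{aligned} \tag{23}$$

Apply $r^2/(2\nu)\ge lr-\nu l^2/2$ to each residual $r=k\lambda\varepsilon_i-f_\mu(x_i)$. Take $l=\lambda\rho_0(x_i)\varepsilon_i$ for $i\notin I$, and $l=-\lambda\alpha\operatorname{sign}f_\mu(x_i)$ for $i\in I$. Since $\mathbb E\varepsilon_1^2\mathbf 1\{1\in I\}\le\alpha^2p$, the left side of (23) is at most
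$$-G(\rho_0)-(k-1)mD+(2m+3)\alpha^2pD+\mathbb E\sup_\mu\Bigl\{T(\mu)+\lambda\alpha\sum_{i\in I}\bigl(\|f_\mu\|_1-|f_\mu(x_i)|\bigr)\Bigr\},$$
where
$$T(\mu)=\lambda\sum_{i\notin I}\rho_0(x_i)\varepsilon_if_\mu(x_i)-\mathrm{KL}(\mu)-\frac{N_0}2\|f_\mu\|_2^2.$$

Condition on $\varepsilon$ and on the inputs outside $I$. Then $T$ is fixed, and the inputs in $I$ are still i.i.d. Symmetrization and the contraction inequality remain valid with a fixed offset inside the supremum [23]. They replace the sum over $I$ by $2\lambda\alpha\sum_{i\in I}\xi_if_\mu(x_i)$, with independent signs $\xi_i$.

By weak duality and (4), the resulting supremum is at most $F_1(\lambda\sum_it_ia_{x_i})$, where
$$t_i=\rho_0(x_i)\varepsilon_i\mathbf 1\{i\notin I\}+2\alpha\xi_i\mathbf 1\{i\in I\}.$$
These multipliers are conditionally centered, with conditional variance at most $\rho_0^2+4\alpha^2p$. By (9) and (8), the expected supremum is at most $W_{N_0}(\rho_0^2+2u)+2\alpha^2pD+o(D)$. Since $p\le\alpha$, this proves (23).

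By Lemma II.1, every data-dependent $\mu$ with $\mathbb EJ_{k\varepsilon}(\mu)=O(D)$ satisfies $N_0\mathbb E\|f_\mu\|_2^2=O(D/L^9)$. This applies to $\hat\mu$ and to the minimizer of $J_{2\varepsilon}$, because $f_\pi=0$ gives
$$\mathbb E\min J_{k\varepsilon}\le k^2D/(2\nu). \tag{24}$$

First take $k=2$ and $\alpha=0$ in (23). Since $\Psi\ge0$, we get $m\le D^{-1}\mathbb E\min J_{2\varepsilon}+o(1)$.

Next take $k=1$ and $\alpha=\delta$, and evaluate the supremum at $\hat\mu$. By (2) and (12),
$$\lambda\delta\,\mathbb E\bigl[|I|\,\|f_{\hat\mu}\|_1\bigr]\le(4+Cm)\delta^3D.$$
We have $|I|\ge n\delta/4$ except with probability $e^{-n\delta/16}\le\delta\lambda$. Since $D=n\lambda^2$ and $\|f_{\hat\mu}\|_1\le1$, it follows that $\mathbb E\|f_{\hat\mu}\|_1\le C'\delta(1+m)\lambda$, with $C'$ absolute. $\square$

### B. Proof of Theorem III.1

Choose $V_*$ and $\mu_*$ for which the expression defining $\mathcal E_n(f_*)$ is at most $2\kappa$. Put $s=V_*/V$ and $h=f_*-V_*f_{\mu_*}$. Then
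$$s\le2\kappa,\qquad\|h\|_2\le2\kappa,\qquad s\,\mathrm{KL}(\mu_*)\le2\kappa D,\qquad\lambda|h|\le2s.$$
Let $\check\mu_*$ be $\mu_*$ with the sign coordinate reversed. For any $\mu$, define
$$\mu^+=(1-s)\mu+s\mu_*,\qquad\mu^-=\frac{\mu+s\check\mu_*}{1+s}.$$
By convexity, $\mathrm{KL}(\mu^\pm)\le\mathrm{KL}(\mu)+2\kappa D$. Put $e_\pm=\lambda(s\varepsilon\pm h(X))$, so that $\mathbb E|e_\pm|^2\le8\kappa^2D$. Direct substitution gives
$$\begin{aligned}
\lambda y-f_{\mu^+}(X)&=(1-s)(\lambda\varepsilon-f_\mu(X))+e_+,\\
\lambda\varepsilon-f_{\mu^-}(X)&=(\lambda y-f_\mu(X)+e_-)/(1+s),\\
Vf_\mu-f_*&=(1+s)Vf_{\mu^-}-h.
\end{aligned}\tag{25}$$

Apply the first identity to the minimizer of $J_\varepsilon$, and the second to $\hat\mu_\nu$. By (24) and the Cauchy–Schwarz inequality,
$$\mathbb EJ_\varepsilon(\hat\mu_\nu^-)\le\mathbb E\min J_y+C\kappa D/\nu\le\mathbb E\min J_\varepsilon+2C\kappa D/\nu.$$
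Apply Lemma II.2 with accuracy $\delta_1$, and take $\kappa\le\nu\delta_1^3/(2C)$. The third identity in (25) and (24) give
$$\mathbb E\|\hat f_\nu-f_*\|_1\le2C_0\delta_1(1+2/\nu)+2\kappa.$$
This is at most $\delta$ for small $\delta_1$ and $\kappa$. $\square$

### C. Proof of Theorem III.2

We keep the notation of Appendix B. Given a small $\delta_1$, choose $\nu$ so that $p=\sqrt{2\nu A}$ satisfies $pA\le\delta_1^3/2$. Use the exceptional set of Lemma II.2 for $(\delta_1,\nu)$. As in its proof, we may assume that $M$ is large and that $\lambda\le L^{-6}$. The constant $\kappa$ is chosen last.

Let $\mu_1$ minimize $J_\varepsilon$, and put $r=\lambda\varepsilon-f_{\mu_1}(X)$. Given the inputs, $r$ is the residual of a proximal map applied to $\lambda\varepsilon$. It is therefore $\lambda$-Lipschitz in $\varepsilon$, and it is odd by symmetry.

Let $\mathcal G$ be the event that Assumption 1 holds and
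$$|\varepsilon|\le\tfrac32\sqrt n,\qquad|\varepsilon|_\infty\le2\sqrt L,\qquad|r|_\infty\le2\lambda\sqrt L,\qquad|e_+|\le\tfrac12p\sqrt D.$$
Gaussian concentration and Markov's inequality give $\mathbb P(\mathcal G^c)\le\kappa+32\kappa^2/p^2+o(1)$.

On $\mathcal G$, Assumption 1 applies to both $\lambda\varepsilon$ and $2\lambda\varepsilon$. The first gives $\min J_\varepsilon\le AD$, and hence $|r|\le p\sqrt D$. The second gives $\min J_{2\varepsilon}\le AD$. Off $\mathcal G$ we have $\min J_{2\varepsilon}\le2\lambda^2|\varepsilon|^2/\nu$. Thus $\mathbb E\min J_{2\varepsilon}\le(A+1)D$ for small $\kappa$ and large $M$.

On $\mathcal G$, consider
$$z=\lambda\varepsilon+p^{-1}\bigl(e_++(1-s-p)r\bigr).$$
It satisfies $|z|\le3\sqrt D$ and $|z|_\infty\le p^{-1}(6\lambda\sqrt L+4\kappa)\le1/A$. So $z=f_{\mu_2}(X)$ for some $\mu_2$ with $\mathrm{KL}(\mu_2)\le AD$. The mixture $(1-s-p)\mu_1+s\mu_*+p\mu_2$ takes exactly the values $\lambda y$ on the sample. Hence $\hat\mu_0$ exists, and
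$$\mathrm{KL}(\hat\mu_0)\le\min J_\varepsilon+2\kappa D+pAD.$$
By (25),
$$J_\varepsilon(\hat\mu_0^-)\le\min J_\varepsilon+4\kappa D+pAD+|e_-|^2/(2\nu).$$

Let $\hat\mu$ equal $\hat\mu_0^-$ on $\mathcal G$ and $\mu_1$ elsewhere. For small $\kappa$, it satisfies (2) with accuracy $\delta_1$. Lemma II.2 and (25) give
$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\|\hat f_0-f_*\|_1\bigr]\le2C_0\delta_1(A+2)+2\kappa.$$
Choose the parameters so that this is at most $\delta^2/2$ and $\mathbb P(\mathcal G^c)\le\delta/2$. Markov's inequality completes the proof. $\square$

### D. Proof of Proposition III.3

We shift Gaussian weights in a data-dependent direction, an idea used for memorization in [28], [29]. Our shift is multilinear in several independent Gaussian vectors, which makes its nonlinear side effects cancel. Constants depend only on $k$ and $\sigma$. Since $D\ge1$, taking $c$ small forces $\gamma$ to be small.

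Put $m=2k$, so that $n\le\gamma^{-m/2}$. Let $\zeta$ be standard Gaussian. For a number $b_0$, define
$$\chi(z)=\mathbb E\sigma(z+b_0+\zeta),\qquad\tau(s)=(m+1)^{-m/2}s^{2m+2}\,\mathbb E\chi^{(m+1)}(s\zeta).$$
All derivatives of $\chi$ are bounded. A Gaussian smoothing of $\sigma$ is bounded and not constant, so it is not a polynomial. Hence for each $s>0$ some $b_0$ gives $\tau(s)\ne0$. By compactness, $[k^{-1},k]$ splits into a constant number $T$ of intervals, on each of which one choice of $b_0$ gives $|\tau|\ge\tau_0>0$.

Fix $D'\in[1,\gamma^{-2}]$, and define the norm $\|z\|_*=\max\{|z|_\infty,|z|/\sqrt{D'}\}$.

**Construction.** Let $\beta\in\mathbb R^n$ satisfy $\|\beta\|_*\le\alpha\le1$. Let $g_0,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$, and set
$$g=\frac{g_0+\dots+g_m}{\sqrt{m+1}},\qquad p_l=\prod_{q=1}^mg_q^\top x_l,\qquad v=\sum_l\beta_lp_lx_l.$$
Let $\mu$ be the law of $(\xi,\,g+\xi v,\,b_0+\zeta)$, where $\xi$ is an independent uniform sign. The shift can be absorbed into $g_0$, on which $v$ does not depend. The chain rule and data processing for relative entropy give
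$$\mathrm{KL}(\mu)\le\frac{b_0^2}2+\frac{m+1}2\sum_{j,l}\beta_j\beta_l(x_j^\top x_l)^{m+1}\le CD'.$$

Put $\chi_-(s,z)=\frac12\{\chi(s+z)-\chi(s-z)\}$. Then $f_\mu(x_j)=\mathbb E\chi_-(g^\top x_j,v^\top x_j)$. Write $v^\top x_j=\beta_jp_j|x_j|^2+z_j$, where $z_j$ collects the terms with $l\ne j$. We have $\mathbb Ez_j^2\le C\gamma^2|\beta|^2\le C\alpha^2$. Moreover,
$$\chi_-(s,y+z)=\chi_-(s,z)+y\chi'(s)+O\bigl(|y|(|y|+|z|)\bigr).$$
Integrating by parts once in each of $g_1,\dots,g_m$, we get
$$f_\mu(x_j)=\tau(|x_j|)\beta_j+O(\alpha|\beta_j|)+\mathbb E\chi_-(g^\top x_j,z_j). \tag{26}$$

**The cross term.** For $q\ge1$, write $g_q=t_qx_j/|x_j|+g_q^\perp$ with $g_q^\perp$ orthogonal to $x_j$. Then $z_j=\sum_{S\subseteq\{1,\dots,m\}}z_S\prod_{q\in S}t_q$, where
$$z_S=|x_j|^{-|S|}\sum_{l\ne j}\beta_l(x_l^\top x_j)^{1+|S|}\prod_{q\notin S}x_l^\top g_q^\perp.$$
If $|S|\le m/2$, the products have covariances $O(\gamma^{m/2})$ for distinct $l$. Their covariance matrix then has bounded norm, so $(\mathbb Ez_S^2)^{1/2}\le C\alpha\gamma^{|S|}$. If $|S|>m/2$, the triangle inequality gives the bound $C\alpha\sqrt n\,\gamma^{|S|}$. In both cases, Gaussian hypercontractivity yields
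$$(\mathbb E|z_S|^m)^{1/m}\le C\alpha\gamma^{|S|/2}.$$

For fixed $s$, let $\psi(t)$ be the mean of $\chi_-(s,z_j)$ over $g_1^\perp,\dots,g_m^\perp$. Reversing both $t_q$ and $g_q^\perp$ reverses $z_j$, so $\psi$ is odd in each $t_q$. Thus $\psi(t)$ is the integral of $\partial_1\cdots\partial_m\psi$ over the box with corners $0$ and $t$.

By the chain rule, this mixed derivative is a sum over partitions of $\{1,\dots,m\}$. Each term is the mean of a bounded factor times a product of derivatives $\partial_Sz_j$, one for each block $S$. Hölder's inequality bounds it by $C(1+|t|)^{m^2}\alpha\gamma^{m/2}$. Since $g^\top x_j$ is independent of $g_1^\perp,\dots,g_m^\perp$, the last term of (26) is $O(\alpha\gamma^{m/2})$. Therefore
$$\bigl\|f_\mu(X)-(\tau(|x_j|)\beta_j)_j\bigr\|_*\le C\alpha(\alpha+\gamma^{m/4}). \tag{27}$$

**Exact fit.** Let $\alpha_0=\alpha\tau_0/T$ and $\|z\|_*\le\alpha_0$. Group the indices by the interval containing $|x_j|$. For each group, use its $b_0$, and take $\beta_j=Tz_j/\tau(|x_j|)$ on the group and zero elsewhere. Average the $T$ resulting measures. By (27), the fitted vector is within $\alpha_0/2$ of $z$, provided $\alpha$ is a small constant and $\gamma$ is small.

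The set $\{f_\mu(X):\mathrm{KL}(\mu)\le CD'\}$ is convex. Comparing support functions, its closure contains the $\|\cdot\|_*$-ball of radius $\alpha_0/2$. Hence the set itself contains the ball of radius $\alpha_0/4$. Take $D'=\max\{1,144/\alpha_0^2\}\,D$, which is at most $\gamma^{-2}$ for small $c$. Assumption 1 follows. $\square$

### E. Proof of Corollary III.4

Let $\gamma^2=k^4(2k+1)(\log d)/d$. Given $x_j$ with $|x_j|\le k$, the sub-Gaussian condition yields $\mathbb P(|x_i^\top x_j|>\gamma)\le2d^{-2k-1}$. For $n\le d^k$, a union bound shows that the conditions on the inputs in Proposition III.3 hold with probability $1-O(1/d)$. Also $n\le\gamma^{-3k}$ for large $d$. The proposition, with $3k$ in place of $k$, gives Assumption 1 when $c$ is small.

Let $V_*=\sum_j|a_j|$. Replace each $(w_j,b_j)$ by a Gaussian law centered there with covariance $n^{-2}I$. Let $\mu_*$ be the mixture of these laws with weights $|a_j|/V_*$ and signs $\operatorname{sign}a_j$. Then $\mathrm{KL}(\mu_*)\le Cd\log d$. Since $\sigma$ is Lipschitz, $\|f_*-V_*f_{\mu_*}\|_2\le CV_*/n$. Hence
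$$\mathcal E_n(f_*)\le CV_*\sqrt{(d\log^3d)/n}.$$
Theorem III.2 with $M=d^k$ completes the proof. $\square$
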